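\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vt}{\vartheta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf\LARGE On the Transition Functions That Identify Smooth Transition Autoregressive Models}

\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Noh and Lee proved that multiple regime smooth transition autoregressive models with the logistic transition function are identifiable under a full support condition. We study which functions can replace the logistic one. Consider the Gevrey smooth transition functions, not necessarily monotone, whose derivative is integrable against $\exp(\kappa|y|^a)$ for some $\kappa>0$. We show that all of them give identifiable models if and only if $a\geq1$. Identifiability can also fail for distribution functions. It fails for an entire one that is arbitrarily close to the logistic function and has any prescribed finite number of moments. It also fails, already with three regimes, for an explicit one with a Schwartz density. In each of these counterexamples, the finite location-scale mixtures of the transition function are identifiable.
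\end{abstract}

\section{Introduction}

A smooth transition autoregressive (STAR) model joins several linear regimes by means of a fixed transition function $F$. Its parameters can be estimated consistently only if they are determined by the conditional mean. Chan and Tong (1986) introduced the model with a smooth distribution function $F$. Ter\"asvirta (1994) developed the logistic and exponential versions, and McAleer and Medeiros (2008) used several logistic transitions. Noh and Lee (2015, Theorem~5) proved identifiability of the logistic model for any order and any number of regimes. Later work on related identification problems includes Douc, Roueff and Sim (2021) for observation-driven models, Virolainen (2024) for structural vector models, and Mendes (2026) for order selection with logistic transitions.

The question reduces to one of linear independence. We say that $F$ has property $(I_n)$ if, for distinct pairs $(\gamma_j,c_j)\in(0,\infty)\times\R$ and real polynomials $P_j$ of degree at most $n$, the identity
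\begin{align}\label{relation}
 P_0(y)+\sum_{j=1}^J P_j(y)F\big(\gamma_j(y-c_j)\big)=0,\qquad y\in\R,
\end{align}
forces $P_0=\cdots=P_J=0$. Property $(I_0)$ gives identifiability of finite location-scale mixtures (Yakowitz and Spragins, 1968). It has been studied extensively: see Teicher (1963) and Ho and Nguyen (2016) for mixtures, Albertini, Sontag and Maillot (1993), Hwang and Ding (1997), and Vla\v{c}i\'c and B\"olcskei (2021) for neural networks, and Bourouihiya (2019) for wavelet systems.

STAR models call for $(I_1)$, because the transition variable is also a regressor. Lemma~A.1 of Noh and Lee (2015) establishes $(I_1)$ for the logistic function $G(y)=1/(1+e^{-y})$ from the poles of its Laplace transform. They point out the close connection with mixtures, and note that the known independence results do not directly yield their lemma. We know of no earlier result that derives $(I_1)$ from tail and smoothness bounds alone, or that separates it from $(I_0)$ for smooth distribution functions.

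Here we prove that Gevrey smoothness and exponential tails imply $(I_1)$. We then construct examples showing that, in the class of possibly nonmonotone transition functions, the tail exponent cannot be lowered at all. We also give smooth counterexamples among distribution functions, although the exact tail threshold in that smaller class remains open. These examples have property $(I_0)$, so STAR identifiability does not follow from mixture identifiability. Section~2 presents the model and two instructive examples. Section~3 states the results, and the Appendix contains their proofs.

\section{Examples and motivation}

By a transition function we mean a bounded, continuous, nonconstant function $F:\R\to\R$. The STAR model of order $p$ with $M+1$ regimes is
\begin{align}\label{STAR}
\begin{aligned}
 X_t&=m(X_{t-1},\ldots,X_{t-p};\theta^\circ)+\eps_t,\\
 m(x;\theta)&=\beta_0^T\mathbf{x}+\sum_{j=1}^M\beta_j^T\mathbf{x}\,F\big(\gamma_j(x_d-c_j)\big),
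\end{aligned}
\end{align}
where $\mathbf{x}=(1,x_1,\ldots,x_p)^T$ and $\{\eps_t\}$ is white noise. The parameter $\theta$ consists of the vectors $\beta_j$, the slopes $\gamma_j>0$, the thresholds $c_1<\cdots<c_M$, and the delay $d\in\{1,\ldots,p\}$. We call $\theta$ \emph{admissible} if $M\geq1$ and $\beta_1,\ldots,\beta_M$ are all nonzero. We call $F$ \emph{identifying} if, for every $p$ and $M$, distinct admissible parameters give distinct functions $m(\cdot;\theta)$ on $\R^p$.

In the counterexamples of Theorems~\ref{thm-tail} and~\ref{thm-cdf}, we have $p=1$ and
\begin{align}\label{drift}
 |m(y;\theta)|\leq |y|/2+C.
\end{align}
With iid standard normal errors, such a model is geometrically ergodic (see An and Huang, 1996), and its stationary density is positive. Distinct admissible parameters then generate the same stationary process, and this process has full support.

A first obstruction is classical. The distribution function of a sum of $n$ independent uniform variables on $[0,1]$ satisfies
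\begin{align}\label{spline}
 F(y)=2^{-n}\sum_{j=0}^n\binom nj F(2y-j).
\end{align}
Thus, even $(I_0)$ can fail for a compactly supported density with any given finite number of derivatives. Two-scale equations of this kind are known to limit the smoothness of their solutions (Daubechies and Lagarias, 1991).

Affine coefficients allow a second obstruction. For $y>0$, put
\begin{align}\label{theta}
 \Theta(y)=\sum_{n\in\Z}2^{-n^2}y^n,\qquad K(y)=\frac1{\Theta(y)}\sum_{n\geq1}2^{-n^2}y^n,
\end{align}
and let $K(y)=0$ for $y\leq0$. The summands are the weights of a discrete lognormal law, familiar from the moment problem (Leipnik, 1981). We shall see that $K$ is an infinitely differentiable distribution function. Shifting the index of summation gives
\begin{align}\label{theta-diff}
 K(4y)-K(y)=\frac1{\Theta(y)},\qquad K(y)-K(y/4)=\frac{y}{2\Theta(y)},\qquad y>0.
\end{align}
Hence $(2+y)K(y)=yK(4y)+2K(y/4)$ on $\R$. In terms of $F(y)=K(1+y)$, this reads
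\begin{align}\label{three}
 \Big(1+\frac y2\Big)F(y-1)-\frac12F\Big(\frac{y-4}4\Big)
 =\frac y2\,F\Big(4\Big(y-\frac14\Big)\Big)+\frac12F\Big(\frac{y-4}4\Big).
\end{align}
The two sides are three-regime STAR mean functions with different admissible parameters, and they satisfy (\ref{drift}).

To treat general $F$, we pass to Fourier transforms. Suppose that $F$ has bounded variation, and write
\[
 \varphi(\xi)=\int e^{i\xi y}\,\md F(y),\qquad \psi(\xi)=i\varphi(\xi)/\xi .
\]
Away from the origin, $\psi$ is the Fourier transform of the tempered distribution $F$. Let $P_j(y)=\alpha_{j0}+\alpha_{j1}y$ for $1\leq j\leq J$. A continuous function of at most linear growth is affine if and only if its Fourier transform is supported in $\{0\}$. Therefore, (\ref{relation}) holds for some affine $P_0$ if and only if
\begin{align}\label{fourier}
 \sum_{j=1}^J\Big(\alpha_{j0}-i\alpha_{j1}\frac{\md}{\md\xi}\Big)\Big\{\gamma_j^{-1}e^{ic_j\xi}\psi(\xi/\gamma_j)\Big\}=0
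\end{align}
on $\R\setminus\{0\}$, in the sense of distributions. The terms with $\gamma_j=1$ add up to $L\psi$, where
\begin{align}\label{L}
 Lw=Aw-iBw',\qquad
 A(z)=\sum_{\gamma_j=1}(\alpha_{j0}+c_j\alpha_{j1})e^{ic_jz},\qquad
 B(z)=\sum_{\gamma_j=1}\alpha_{j1}e^{ic_jz}.
\end{align}
Every pair $(A,B)$ of finite real linear combinations of the functions $e^{icz}$, $c\in\R$, arises in this way. Moreover, $L=0$ only if $P_j=0$ for all $j$ with $\gamma_j=1$.

For mixtures, $B=0$ and $L$ is a multiplication operator. For STAR models, $L$ is a differential operator, and a solution of $L\psi=0$ may vanish to infinite order at a zero of $B$ and continue as zero. This is the source of our main counterexample. Exponential tails exclude such behavior, since they make $\psi$ analytic. The remaining difficulty is that $A$ and $B$ are only quasi-periodic, with arbitrary frequencies, and that (\ref{fourier}) couples different scales.

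\section{Identifiability with general transition functions}

For $a,b>0$, let $\cS(a,b)$ be the class of absolutely continuous transition functions such that, for some $\kappa,C>0$,
\begin{align}\label{class}
 \int e^{\kappa|y|^a}|F'(y)|\,\md y<\infty,\qquad |\varphi(\xi)|\leq Ce^{-\kappa|\xi|^b},\quad\xi\in\R.
\end{align}
The second condition is what we mean by Gevrey smoothness. We do not assume monotonicity, so the exponential STAR transition $1-e^{-y^2}$ is included.

\subsection{Exponential tails}

\begin{theorem}\label{thm-pos}
Let $F\in\cS(1,b)$ for some $b>0$. Then $F$ has property $(I_1)$ and is identifying. More precisely, let $\{X_t\}$ be a stationary solution of (\ref{STAR}), and suppose that
\begin{itemize}
 \item[(a)] $\theta^\circ$ is admissible;
 \item[(b)] the law of $(X_p,\ldots,X_1)$ has support $\R^p$.
\end{itemize}
Let $\theta$ be a parameter with any number of regimes such that $m(X_p,\ldots,X_1;\theta)=m(X_p,\ldots,X_1;\theta^\circ)$ a.s. Then $\theta=\theta^\circ$ once the transitions with $\beta_j=0$ are deleted.
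\end{theorem}

\begin{remark}
The case $F=G$ gives Theorem~5 and Lemma~A.1 of Noh and Lee (2015). Theorem~\ref{thm-pos} also covers the normal and Gumbel distribution functions, finite mixtures of these three types, and their convolutions with any law having an exponential moment. It covers transitions completed on a bounded interval as well, such as the one with density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$. By (\ref{spline}), Gevrey smoothness cannot be replaced by any finite order of differentiability.
\end{remark}

\subsection{Stretched exponential tails}

The next theorem shows that the tail exponent in Theorem~\ref{thm-pos} is optimal. This is so even if $F$ is entire and close to $G$, and all slopes and thresholds are known.

\begin{theorem}\label{thm-tail}
Let $0<a<1$, $\eps>0$, and let $n\geq2$ be an integer. There exists an entire transition function $F$ with the following properties.
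\begin{itemize}
 \item[(a)] $F(-\infty)=0$, $F(y)+F(-y)=1$, and $|F'(y)-G'(y)|\leq\eps(1+|y|)^{-n}$ on $\R$.
 \item[(b)] $\varphi$ has compact support, and $F\in\cS(a,b)$ for every $b>0$.
 \item[(c)] $F$ has property $(I_0)$.
 \item[(d)] There are $M\geq1$, thresholds $c_1<\cdots<c_M$, an affine $P_0$, and nonzero affine $P_1,\ldots,P_M$ such that
 \begin{align}\label{bad}
 P_0(y)+\sum_{j=1}^MP_j(y)F(y-c_j)=0,\qquad y\in\R.
 \end{align}
\end{itemize}
Moreover, a line segment of admissible parameters, with $p=1$ and with common slopes and thresholds, gives one and the same bounded nonconstant mean function.
\end{theorem}

Since $\cS(a,b)\subset\cS(1,b)$ for $a\geq1$, the two theorems give the following.

\begin{corollary}\label{cor}
Let $a,b>0$. All members of $\cS(a,b)$ are identifying if and only if $a\geq1$.
\end{corollary}

\begin{remark}\label{rem-strong}
The proof of (c) shows more: the constant $1$ and all the functions $F(\gamma(\cdot-c))$ and $F'(\gamma(\cdot-c))$ are jointly linearly independent. This is the type of independence that Hwang and Ding (1997) established for $G$. Hence that property, even for an entire function, does not imply $(I_1)$.
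\end{remark}

\subsection{Distribution functions}

Monotonicity does not restore identifiability.

\begin{theorem}\label{thm-cdf}
Each of the following classes contains a function that has property $(I_0)$ but is not identifying.
\begin{itemize}
 \item[(a)] For any given $n\geq1$ and $\eps>0$, the entire distribution functions $F$ with a positive symmetric density, a finite $n$th moment, a compactly supported characteristic function, and $\sup_{\R}|F-G|<\eps$.
 \item[(b)] The distribution functions with a Schwartz density. Here one can take $F(y)=K(1+y)$ and $M=2$.
\end{itemize}
In both cases, the failure occurs for $p=1$ and a mean function satisfying (\ref{drift}).
\end{theorem}

\begin{remark}
The value $M=2$ in (b) is minimal. Let $F$ be a continuous distribution function with a finite mean, and consider (\ref{relation}) with affine $P_j$ and $J=2$. Letting $y\to-\infty$ gives $P_0=0$, and letting $y\to\infty$ then gives $P_1+P_2=0$. Since distinct pairs $(\gamma_j,c_j)$ give distinct distribution functions, $P_1=0$. Relations with $J\leq2$ are all that the last paragraph of the proof of Theorem~\ref{thm-pos} needs in order to compare two parameters with $M=1$.
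\end{remark}

Both examples in Theorem~\ref{thm-cdf} involve more than one slope. This is unavoidable.

\begin{theorem}\label{thm-slope}
Let $F$ be any continuous distribution function. If (\ref{relation}) holds with affine $P_j$ and $\gamma_1=\cdots=\gamma_J$, then $P_0=\cdots=P_J=0$.
\end{theorem}

\begin{remark}
Consequently, a STAR model built on a continuous distribution function with one known slope is identifiable under (a) and (b) of Theorem~\ref{thm-pos}, with no condition on tails or differentiability. It also follows that the functions in Theorem~\ref{thm-tail} are not monotone. We do not know whether $\cS(a,b)$ with $a<1$ contains a distribution function that is not identifying.
\end{remark}

\subsection{Polynomial regimes}

One may ask whether Theorem~\ref{thm-pos} extends to coefficients of every degree. It does not, and the obstruction comes from Anderson localization.

\begin{theorem}\label{thm-poly}
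There exists $F\in\cS(1,1)$, with $F(\pm\infty)=0$, that does not have property $(I_4)$. The offending relation has all slopes equal to one.
\end{theorem}

We leave degrees two and three open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $C$ denotes a constant that may change from line to line, and
\[
 \|w\|_x=\Big(\int_{x-1}^{x+1}|w(\xi)|^2\,\md\xi\Big)^{1/2}.
\]

\textbf{Proof of Theorem~\ref{thm-pos}.} Suppose that (\ref{relation}) holds with affine $P_j$ that are not all zero. After deleting terms, we may assume that $J\geq1$ and $P_j\neq0$ for $1\leq j\leq J$. Rescaling $y$, we may assume that $\max_j\gamma_j=1$. The operator $L$ in (\ref{L}) is then nonzero.

Take $\kappa\leq1$ in (\ref{class}). The function $\psi$ is holomorphic on $\{|\im z|<\kappa\}\setminus\{0\}$, and it is bounded on the part where $\re z\geq1$. Multiplying $F$ by a constant, we may assume that $|\psi|\leq1/2$ there. For integers $x\geq2$, put
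\[
 N(x)=\sup\{\|\psi\|_j: j\in\Z,\ j\geq x\}.
\]
Since $F$ is not constant, $\psi$ does not vanish on any interval. Thus,
\begin{align}\label{N}
 0<N(x)\leq1,\qquad N(x)\leq Ce^{-\kappa(x-1)^b}.
\end{align}
We shall show that (\ref{fourier}) is incompatible with this rate of decay.

Choose $\rho\in(1,2)$ such that $\rho\gamma_j<1$ whenever $\gamma_j<1$. Put $\delta=\min(b,1)/3$, and define $\eps\in(0,1)$ by $1-\eps=\rho^{-\delta}$.

We first bound $\psi$ off the real axis. For real $\xi\geq x+1$, let $\Psi(z)=\int_\xi^z\psi$ on the disc $|z-\xi|<\kappa$. Then $|\Psi|\leq1$ on the disc, and $|\Psi|\leq N(x)$ on its real diameter by the Cauchy--Schwarz inequality. In either half-disc, the harmonic measure of the diameter tends to one as $z\to\xi$. By the two-constants theorem, there is $\eta_1\in(0,\kappa/2)$, depending only on $\kappa$ and $\eps$, such that $|\Psi(z)|\leq N(x)^{1-\eps}$ for $|z-\xi|\leq2\eta_1$. Cauchy's estimates now give
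\begin{align}\label{offaxis}
 |\psi(z)|+|\psi'(z)|\leq CN(x)^{1-\eps},\qquad \re z\geq x+1,\quad|\im z|\leq\eta_1,
\end{align}
with $C$ independent of $x$.

Let $\eta=\eta_1\min_j\gamma_j$, and take $\ell$ and $\mathcal T$ from Lemma~\ref{propagation} below. By analytic continuation, (\ref{fourier}) holds for $\re z>0$, $|\im z|<\eta$. Write $x'=\lceil\rho x\rceil$. There is an integer $x_0\geq\ell+2$ such that $(x-\ell)/\gamma_j\geq x'+1$ whenever $x\geq x_0$ and $\gamma_j<1$. Applying (\ref{offaxis}), with $x'$ in place of $x$, to the terms of (\ref{fourier}) with $\gamma_j<1$, we obtain
\[
 |L\psi(z)|\leq CN(x')^{1-\eps},\qquad \re z>x-\ell,\quad|\im z|<\eta .
\]
Lemma~\ref{propagation} then bounds $\|\psi\|_j$ for each integer $j\in[x,x']$, while $\|\psi\|_j\leq N(x')$ for $j\geq x'$. Hence, for all sufficiently large $T\in\mathcal T$,
\begin{align}\label{recursion}
 N(x)\leq\exp(2T^\delta)\,N(x')^{1-\eps}\qquad\text{if }x\geq x_0\text{ and }x'\leq T.
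\end{align}

Define $x_{k+1}=\lceil\rho x_k\rceil$ and $n_k=-\log N(x_k)$. Let $I$ be the last index with $x_I\leq T$. Then $\rho^I\leq T$ and $x_I\geq T/2$. By (\ref{recursion}), $n_{k+1}\leq\rho^\delta(n_k+2T^\delta)$ for $k<I$, so that
\[
 n_I\leq T^\delta(n_0+2IT^\delta)=O(T^{2\delta}\log T).
\]
On the other hand, (\ref{N}) gives $n_I\geq\kappa(T/2-1)^b-C$. Since $2\delta<b$ and $\mathcal T$ is unbounded, this is a contradiction. Thus $(I_1)$ holds.

The passage from $(I_1)$ to the parameters follows Noh and Lee (2015). By (b) and continuity, $m(\cdot;\theta)=m(\cdot;\theta^\circ)$ on $\R^p$. Regard both sides as functions of $x_{d^\circ}$, with the other coordinates fixed. If $d\neq d^\circ$, the left-hand side is affine. Then $(I_1)$ gives ${\beta_1^\circ}^T\mathbf{x}=0$ for all $x\in\R^p$, contrary to (a). Hence $d=d^\circ$. Now $(I_1)$ shows that $\beta_0=\beta_0^\circ$ and that each pair $(\gamma,c)$ has the same coefficient vector on both sides, an absent pair having coefficient zero. The ordering of the thresholds matches the labels. \hfill$\Box$

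\medskip
For the two lemmas, fix a nonzero operator $L$ of the form (\ref{L}) and a number $\eta>0$. We use the hull of $L$, as in Favard's theory of almost periodic equations (see Fink, 1974). Choose $r\geq1$ and $\omega\in\R^r$ with rationally independent coordinates such that each frequency in (\ref{L}) has the form $c_j=k_j\cdot\omega$ with $k_j\in\Z^r$. For $\vt\in\mathbb T^r=(\R/2\pi\Z)^r$, define $A_\vt$, $B_\vt$ and $L_\vt$ by replacing $e^{ic_jz}$ with $e^{ik_j\cdot\vt}e^{ic_jz}$. Then $L_0=L$, and translation by a real number $x$ turns $L_\vt$ into $L_{\vt+x\omega}$. By Kronecker's theorem, $\{\vt+x\omega:x\geq x_*\}$ is dense in $\mathbb T^r$ for every $\vt$ and $x_*$. For $3\leq\ell\leq\infty$, put
\[
 D_\ell=\{z:|\re z|<\ell,\ |\im z|<\eta\}.
\]

\begin{lemma}\label{compact}
Let $\vt_n\to\vt$, and let $w_n$ be holomorphic functions whose domains eventually contain each compact subset of $D_\ell$. Suppose that $\|w_n\|_0$ is bounded and that $L_{\vt_n}w_n\to0$ locally uniformly on $D_\ell$. Then a subsequence of $w_n$ converges locally uniformly on $D_\ell$ to a solution of $L_\vt w=0$.
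\end{lemma}

\textbf{Proof.} Suppose first that $B\not\equiv0$, and let $Z$ be the discrete set of zeros of $B_\vt$. Choose a closed interval $I\subset[-1,1]\setminus Z$ of positive length. The numbers $\min_I|w_n|$ are bounded. Any circle in $D_\ell\setminus Z$ can be joined to $I$ by a polygonal path in $D_\ell\setminus Z$. On the union of $I$, the path and the circle, $|B_{\vt_n}|$ is bounded away from zero for large $n$, and hence $|w_n'|\leq C(|w_n|+1)$. By Gronwall's inequality, the $w_n$ are uniformly bounded on the circle.

If $B\equiv0$, then $w_n=L_{\vt_n}w_n/A_{\vt_n}$ is uniformly bounded on any circle in $D_\ell$ that avoids the zeros of $A_\vt$. In both cases, the maximum principle gives local boundedness on $D_\ell$, and Montel's theorem completes the proof. \hfill$\Box$

\begin{lemma}\label{propagation}
Let $0<\delta<1$. There exist a finite $\ell\geq3$ and an unbounded set $\mathcal T\subset(1,\infty)$ with the following property. If $T\in\mathcal T$, if $0\leq x\leq x'\leq T$ are integers, and if $w$ is holomorphic on $D=\{\re z>x-\ell,\ |\im z|<\eta\}$, then
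\[
 \|w\|_x\leq\exp(T^\delta)\Big(\|w\|_{x'}+\sup_D|Lw|\Big).
\]
\end{lemma}

\textbf{Proof.} Suppose first that none of the equations $L_\vt u=0$ has a nonzero solution holomorphic on $D_\infty$. Then there is an integer $\ell\geq3$ such that
\[
 \|w\|_0\leq\ell\sup_{D_\ell}|L_\vt w|
\]
for all $\vt$ and all $w$ holomorphic on $D_\ell$. Otherwise, we would find $\vt_n$ and $w_n$ with $\|w_n\|_0=1$ and $\sup_{D_n}|L_{\vt_n}w_n|<1/n$. Compactness of $\mathbb T^r$ and Lemma~\ref{compact} would then produce a nonzero solution on $D_\infty$. Applying the inequality to $w(\cdot+x)$ and $\vt=x\omega$ proves the lemma in this case, for all large $T$.

Suppose now that one of the equations has such a solution. Then $B\not\equiv0$. Applying Lemma~\ref{compact} to the normalized translates of this solution, we obtain for every $\vt$ a holomorphic function $u_\vt$ on $D_\infty$ with $L_\vt u_\vt=0$ and $\|u_\vt\|_0=1$. Since the equation has order one, any two holomorphic solutions on a connected open set are proportional. Thus $u_\vt$ is unique up to a factor of modulus one. We take $\ell=3$, write $u=u_0$ and $U_x=\|u\|_x>0$, and proceed in three steps.

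\emph{Step 1: comparison with $u$.} There is a constant $C$ such that, for all $\vt$ and all $w$ holomorphic on $D_3$,
\begin{align}\label{stable}
 \min_{\lambda\in\mathbb C}\,\sup_{[-1,2]}|w-\lambda u_\vt|\leq C\sup_{D_3}|L_\vt w|.
\end{align}
If not, subtracting orthogonal projections and normalizing gives $\vt_n$ and $w_n$ such that $w_n\perp u_{\vt_n}$ in $L^2[-1,1]$, $\sup_{[-1,2]}|w_n|=1$, and $\sup_{D_3}|L_{\vt_n}w_n|\to0$. By Lemma~\ref{compact}, along a subsequence, $w_n$ and $u_{\vt_n}$ converge to two nonzero orthogonal solutions of one equation. This is impossible.

Let $w$ be as in the lemma, and put $S=\sup_D|Lw|$. For each integer $j$ with $x\leq j<x'$, (\ref{stable}) provides $\lambda$ with $|w-\lambda u|\leq CS$ on $[j-1,j+2]$. Comparing both $\|w\|_j/U_j$ and $\|w\|_{j+1}/U_{j+1}$ with $|\lambda|$, and summing over $j$, we get
\begin{align}\label{chain}
 \frac{\|w\|_x}{U_x}\leq\frac{\|w\|_{x'}}{U_{x'}}+CS\sum_{j=x}^{x'}\frac1{U_j}.
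\end{align}
Put $H(x)=\log U_x^2$ for real $x$. By (\ref{chain}), it suffices to find arbitrarily large $T$ with
\begin{align}\label{Hbound}
 \sup_{0\leq x\leq T}|H(x)|\leq CT^{\delta/2}.
\end{align}

\emph{Step 2: a series for $H$.} Since $A$ and $B$ have real coefficients, $\overline{u(-\bar z)}$ is also a normalized solution of $Lu=0$. Hence $|u(-x)|=|u(x)|$ on $\R$, and $H$ is even. Further, $H(0)=0$ and
\[
 H'(x)=h(x\omega),\qquad\text{where}\quad h(\vt)=|u_\vt(1)|^2-|u_\vt(-1)|^2.
\]

We claim that $h$ is real analytic on $\mathbb T^r$. Given $\vt_0$, choose a rectangular contour $\Gamma\subset D_\infty$ that surrounds $[-1,1]$ and avoids the zeros of $B_{\vt_0}$, and fix $z_0\in\Gamma$. For $\vt$ near $\vt_0$, the function $B_\vt$ has no zeros on $\Gamma$, and so neither does $u_\vt$. The function $v_\vt=u_\vt/u_\vt(z_0)$ satisfies
\[
 v_\vt(z)=\exp\Big(-i\int_{z_0}^zA_\vt/B_\vt\Big),\qquad z\in\Gamma,
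\]
where the integral runs along $\Gamma$ in the positive direction. The right-hand side is bounded and holomorphic in $\vt$ on a complex neighborhood of $\vt_0$ that does not depend on $z$. By Cauchy's formula, the values $v_\vt(x)$, $x\in[-1,1]$, also have bounded holomorphic extensions to this neighborhood. Since $h(\vt)=(|v_\vt(1)|^2-|v_\vt(-1)|^2)/\|v_\vt\|_0^2$, the claim follows.

Consequently, the Fourier coefficients of $h$ satisfy $|h_k|\leq Ce^{-\sigma|k|}$ for some $\sigma>0$. As $H'$ is odd, $H'(x)=\sum_kih_k\sin(k\cdot\omega\,x)$. Integration gives, for $0\leq x\leq T$,
\begin{align}\label{series}
 |H(x)|\leq\sum_{k\neq0}|h_k|\frac{1-\cos(k\cdot\omega\,x)}{|k\cdot\omega|}
 \leq\sum_{k\neq0}|h_k|\min\Big\{\frac2{|k\cdot\omega|},\ |k\cdot\omega|T^2,\ T\Big\}.
\end{align}

\emph{Step 3: the choice of $T$.} Call $T$ good if no $k\in\Z^r$ satisfies
\begin{align}\label{resonance}
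 |k|\leq(\log T)^2,\qquad T^{-2}<|k\cdot\omega|<T^{-\delta/2}.
\end{align}
For good $T$, the terms of (\ref{series}) with $|k|\leq(\log T)^2$ contribute at most $CT^{\delta/2}$. The other terms contribute at most $CT\sum_{|k|>(\log T)^2}e^{-\sigma|k|}$, which tends to zero. Thus (\ref{Hbound}) holds for all large good $T$.

It remains to show that good values are unbounded. Let $T$ be large, put $T_j=T^{(6/\delta)^j}$ for $0\leq j\leq r$, and suppose that no $T_j$ is good. Choose $k^{(j)}$ satisfying (\ref{resonance}) for $T_j$, and put $\nu_j=|k^{(j)}\cdot\omega|>0$. Then
\[
 \nu_{j+1}<T_{j+1}^{-\delta/2}=T_j^{-3}<\nu_j/T.
\]
The $r+1$ vectors $k^{(j)}\in\Z^r$ have length $O((\log T)^2)$. By Cramer's rule, they satisfy a nontrivial relation $\sum_jq_jk^{(j)}=0$ with integers $q_j=O((\log T)^{2r})$. If $j$ is the first index with $q_j\neq0$, then
\[
 \nu_j\leq\sum_{l>j}|q_l|\nu_l\leq C(\log T)^{2r}\nu_j/T.
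\]
This is false for large $T$. We may therefore take for $\mathcal T$ the set of sufficiently large good values. \hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{thm-tail}.} Write $\|\phi\|_{n,1}=\sum_{j\leq n}\int|\phi^{(j)}|$. This norm dominates, up to a constant, both $\sup|\phi|$ and $\sup_y(1+|y|)^n|f(y)|$, where $f$ is the inverse Fourier transform of $\phi$. The logistic characteristic function $\varphi_G(\xi)=\pi\xi/\sinh\pi\xi$ is a real even Schwartz function. Hence it can be approximated in this norm by a real, even, smooth function $\varphi_*$ with compact support.

Choose $h>0$ so small that the support of $\varphi_*$ lies in $(-\Omega,\Omega)$, where $\Omega=\pi/(6h)$. The map $t=t(\xi)=2\sin h\xi$ is an odd analytic diffeomorphism from $[-\Omega,\Omega]$ onto $[-1,1]$. Fix an integer $\nu$ with $\nu/(\nu+1)>a$, and let
\[
 E(t)=\exp\{-(1-t^2)^{-\nu}\},\qquad|t|<1.
\]
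For a real even $P\in C^n[-1,1]$, define
\[
 \varphi_P(\xi)=\frac{\xi}{t}\,P(t)E(t)\quad\text{for }|\xi|<\Omega,\qquad \varphi_P(\xi)=0\quad\text{for }|\xi|\geq\Omega.
\]
The factor $\xi/t$ is analytic and positive on $[-\Omega,\Omega]$, and $E$ vanishes to infinite order at $\pm1$. Thus $P\mapsto\varphi_P$ is continuous from $C^n[-1,1]$ to the norm $\|\cdot\|_{n,1}$. Also, $\varphi_*=\varphi_{P_*}$ for a smooth even $P_*$ that vanishes near $\pm1$.

By the Weierstrass theorem, there is therefore an even real polynomial $P$ for which $\varphi=\varphi_P$ is as close to $\varphi_G$ as we wish. Dividing $P$ by $\varphi(0)$, which is close to one, we can also arrange that $\varphi(0)=1$. Let $f$ be the inverse Fourier transform of $\varphi$, and let $F(y)=\int_{-\infty}^yf$. Then $f$ is real, even and entire, with integral one. Property (a) holds if the approximation is close enough.

To prove (b), recall that $\exp(-x^{-\nu})1_{\{x>0\}}$ belongs to the Gevrey class of order $1+1/\nu$. This class is stable under analytic changes of variable and under multiplication by analytic functions (see Rodino, 1993, Section~1.4). Hence $\sup|\varphi^{(j)}|\leq C^{j+1}j^{j(1+1/\nu)}$ for $j\geq1$. Since $\varphi$ has compact support, integration by parts gives
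\[
 |f(y)|\leq C\big(Cj^{1+1/\nu}/|y|\big)^j .
\]
Taking for $j$ the integer part of a small multiple of $|y|^{\nu/(\nu+1)}$, we obtain $|f(y)|\leq C\exp(-c|y|^{\nu/(\nu+1)})$ for some $c>0$. This proves (b).

Next we prove (c), in the form stated in Remark~\ref{rem-strong}. The argument uses only that $\varphi$ is continuous, even, nonzero and compactly supported. Suppose that
\[
 \sum_{j=1}^J\big\{\lambda_jF(\gamma_j(y-c_j))+\mu_jF'(\gamma_j(y-c_j))\big\}
\]
is constant, where $J\geq1$, the pairs $(\gamma_j,c_j)$ are distinct, and each $(\lambda_j,\mu_j)\neq(0,0)$. Rescale so that $\max_j\gamma_j=1$, and choose $\gamma_*\in(0,1)$ above all slopes that are less than one. Let $\Omega_0$ be the largest point of the support of $\varphi$. There is an open subinterval of $(\gamma_*\Omega_0,\Omega_0)$ on which $\varphi\neq0$. On it, $\varphi(\xi/\gamma_j)=0$ whenever $\gamma_j<1$, and the Fourier transform of the relation reduces to
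\[
 \sum_{\gamma_j=1}(\lambda_j-i\mu_j\xi)e^{ic_j\xi}=0.
\]
This is impossible, since the $c_j$ in this sum are distinct.

Finally, we prove (d). For $0<|\xi|<\Omega$, we have $\psi=iP(t)E(t)/t$. Define the polynomials
\[
 Q(t)=t(1-t^2)^{\nu+1}P(t),\qquad
 R(t)=(1-t^2)^{\nu+1}\{tP'(t)-P(t)\}-2\nu t^2P(t).
\]
Differentiation gives
\begin{align}\label{ode}
 Q(t(\xi))\,\psi'(\xi)=t'(\xi)R(t(\xi))\,\psi(\xi).
\end{align}
This equation also holds for $|\xi|\geq\Omega$, where $\psi=\psi'=0$. Since $R$ is even and $Q$ is odd, the functions
\[
 A(\xi)=t'(\xi)R(t(\xi)),\qquad B(\xi)=-iQ(t(\xi))
\]
are finite real linear combinations of $e^{ikh\xi}$, $k\in\Z$, and $B\not\equiv0$. Equation (\ref{ode}) says that $A\psi-iB\psi'=0$ on $\R\setminus\{0\}$. By the equivalence of (\ref{relation}) and (\ref{fourier}), we obtain (\ref{bad}) after deleting the zero terms.

For every real $\lambda$, (\ref{bad}) yields
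\[
 \lambda P_0(y)+\sum_{j=1}^M\{1+\lambda P_j(y)\}F(y-c_j)=\sum_{j=1}^MF(y-c_j).
\]
For small $|\lambda|$, the left-hand sides correspond to distinct admissible parameters. The right-hand side is bounded, and it is nonconstant by (c). \hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{thm-cdf}.} (a) Let $g=G'$. Choose an integer $s>n$ with $q=2^{-s}<\eps/2$, and a positive $\eps'<\min\{\eps/2,g(2)/4\}$. Theorem~\ref{thm-tail} provides a function $F_0$ that satisfies (\ref{bad}) and
\[
 |F_0'(y)-g(y)|\leq\eps'(1+|y|)^{-s-2}.
\]
Define
\[
 F(y)=(1-q)\sum_{k\geq0}q^kF_0(2^{-k}y).
\]
The series converges locally uniformly on $\mathbb C$ and uniformly on $\R$. Thus $F$ is entire, $F(-\infty)=0$, and $F(y)+F(-y)=1$. Moreover, $\sup_\R|F-G|\leq\sup_\R|F_0-G|+q<\eps$.

We show that $F'>0$. With $Y=1+|y|$,
\begin{align}\label{dyadic}
 \sum_{k\geq0}\frac{2^{-k(s+1)}}{(1+2^{-k}|y|)^{s+2}}
 \leq Y^{-s-2}\sum_{2^k\leq Y}2^k+\sum_{2^k>Y}2^{-k(s+1)}\leq4Y^{-s-1}.
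\end{align}
On the other hand, the single term with $2^k\leq Y<2^{k+1}$ shows that
\[
 \sum_{k\geq0}2^{-k(s+1)}g(2^{-k}y)\geq g(2)Y^{-s-1}.
\]
Hence $F'(y)\geq(1-q)\{g(2)-4\eps'\}Y^{-s-1}>0$. By (\ref{dyadic}), we also have $F'(y)\leq CY^{-s-1}$, so the $n$th moment is finite.

The characteristic function of $F$ is $(1-q)\sum_kq^k\varphi_0(2^k\xi)$, where $\varphi_0$ corresponds to $F_0$. It is even and compactly supported, so $(I_0)$ follows as in the preceding proof. Finally, $F(y)-qF(y/2)=(1-q)F_0(y)$, and (\ref{bad}) for $F_0$ becomes
\[
 (1-q)P_0(y)+\sum_{j=1}^MP_j(y)F(y-c_j)=q\sum_{j=1}^MP_j(y)F\Big(\frac{y-c_j}2\Big).
\]
The two sides have distinct admissible parameters with the same $M$. Multiplication by a small positive constant ensures (\ref{drift}).

(b) For $y>0$, the ratio $K/(1-K)$ equals $\sum_{n\geq1}2^{-n^2}y^n\big/\sum_{n\leq0}2^{-n^2}y^n$. It increases from $0$ to $\infty$, so $K$ is a continuous distribution function. Completing the square in (\ref{theta}) gives
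\begin{align}\label{gauss}
 \Theta(e^t)=\exp\Big(\frac{t^2}{4\log2}\Big)\Pi(t),
\end{align}
where $\Pi$ is smooth, positive and periodic. Hence $1/\Theta(e^t)$ and each of its derivatives are $O(e^{-t^2/4})$. By (\ref{theta-diff}),
\[
 K(y)=\sum_{j\geq1}\frac1{\Theta(4^{-j}y)},\qquad 1-K(y)=\sum_{j\geq0}\frac1{\Theta(4^jy)}.
\]
Using the first series for $y\leq1$ and the second for $y\geq1$, we obtain
\[
 K^{(k)}(y)=O\big(y^{-k}e^{-(\log y)^2/4}\big),\qquad y>0,
\]
for each $k\geq1$. Thus $K$ is infinitely differentiable on $\R$, and $K'$ is a Schwartz function.

To verify $(I_0)$, suppose that $\lambda_0+\sum_{j=1}^J\lambda_jK(\gamma_j(y-c_j))=0$, where $J\geq1$, the pairs $(\gamma_j,c_j)$ are distinct, and $\lambda_1,\ldots,\lambda_J$ are nonzero. Letting $y\to-\infty$ gives $\lambda_0=0$. Just to the right of $c=\min_jc_j$, only the terms with $c_j=c$ are nonzero, and their slopes are distinct. As $y\downarrow0$, we have $K(y)\sim y/\{2\Theta(y)\}$, so (\ref{gauss}) implies $K(\gamma y)/K(y)\to0$ for $0<\gamma<1$. Among the terms with $c_j=c$, the one with the largest slope therefore dominates as $y\downarrow c$, which is a contradiction. Hence $K$, and with it $F(y)=K(1+y)$, has property $(I_0)$. By (\ref{three}), $F$ is not identifying. \hfill$\Box$

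\medskip
\textbf{Proof of Theorem~\ref{thm-slope}.} We may take the common slope to be one. A nontrivial relation gives $L\psi=0$ on $\R\setminus\{0\}$, in the sense of distributions, with $L\neq0$. Since $\varphi$ is continuous and $\varphi(0)=1$, we must have $B\not\equiv0$. On a punctured real neighborhood of the origin, $\varphi$ is then continuously differentiable, and
\[
 \frac{\varphi'(\xi)}{\varphi(\xi)}=W(\xi),\qquad\text{where}\quad W(z)=\frac1z-i\frac{A(z)}{B(z)}.
\]
If the meromorphic function $W$ had a pole at $0$, then $\log\varphi(\xi)$ would be unbounded as $\xi\downarrow0$. Hence $W$ is holomorphic at $0$, and $\varphi(\xi)=\exp\int_0^\xi W$ on both sides of the origin.

A characteristic function that is analytic near the origin extends holomorphically to a horizontal strip around the real axis (Lukacs, 1970, Theorem~7.1.1). In this strip, $\psi$ has a simple pole at $0$ and no other pole, and $\psi'/\psi=-iA/B$. Let $\Gamma$ be a small circle around $0$ on which $B\neq0$. Then $\oint_\Gamma\psi'/\psi=-2\pi i$.

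By Kronecker's theorem, there are $\tau_n\to\infty$ such that $A(\cdot+\tau_n)\to A$ and $B(\cdot+\tau_n)\to B$ uniformly on $\Gamma$. It follows that $\oint_{\Gamma+\tau_n}\psi'/\psi\to-2\pi i$. For large $n$, however, $\psi$ is holomorphic on and inside $\Gamma+\tau_n$, so the integral is a nonnegative multiple of $2\pi i$. This is a contradiction. \hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{thm-poly}.} Fr\"ohlich, Spencer and Wittwer (1990) proved the following for a suitable Diophantine number $\omega$, sufficiently large $\lambda$, and almost every $\vt$. The operator
\[
 -\frac{\md^2}{\md\xi^2}+V(\xi),\qquad V(\xi)=-\lambda^2\{\cos2\pi\xi+\cos2\pi(\omega\xi+\vt)\},
\]
on $L^2(\R)$ has pure point spectrum, with exponentially decaying eigenfunctions, at the low end of its spectrum. We need only one such eigenfunction $u\neq0$, which we may take to be real. Thus $u''=(V-\mu)u$ for some real $\mu$.

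The function $u$ is entire. Since $u$ and $u''$ decay exponentially on $\R$, so does $u'$. Gronwall's inequality along vertical segments then gives $|u(z)|\leq Ce^{-c|\re z|}$ for $|\im z|\leq1$, with some $c>0$. Put
\[
 \psi(z)=(1+i)u(z)+(1-i)u(-z).
\]
Then $\psi\neq0$ and $\psi(-\xi)=\overline{\psi(\xi)}$ on $\R$. The inverse Fourier transform $F$ of $\psi$ is therefore real and nonzero, and it vanishes at $\pm\infty$. Shifting the contour of integration gives $|F'(y)|\leq Ce^{-|y|}$. Since $\varphi(\xi)=-i\xi\psi(\xi)$ decays exponentially, $F\in\cS(1,1)$.

Let $\mathcal R$ be the ring of finite complex linear combinations of the functions $e^{ic\xi}$, $c\in\R$. It is an integral domain. By the differential equation, each of the five functions $\psi,\psi',\ldots,\psi^{(4)}$ is an $\mathcal R$-linear combination of the four functions $u(\xi)$, $u'(\xi)$, $u(-\xi)$ and $u'(-\xi)$. Hence $\sum_{k=0}^4A_k\psi^{(k)}=0$ for some $A_k\in\mathcal R$ that are not all zero.

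Now $e^{ic\xi}\psi^{(k)}(\xi)$ is the Fourier transform of $\{i(y-c)\}^kF(y-c)$. We obtain $\sum_jP_j(y)F(y-c_j)=0$, with distinct $c_j$ and complex polynomials $P_j$ of degree at most four that are not all zero. Either the real or the imaginary part of this identity violates $(I_4)$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Albertini, F., Sontag, E. D. and Maillot, V. (1993). Uniqueness of weights for neural networks. In R. Mammone (ed.), \emph{Artificial Neural Networks with Applications in Speech and Vision}. Chapman and Hall, London.

\item An, H. Z. and Huang, F. C. (1996). The geometrical ergodicity of nonlinear autoregressive models. \emph{Statist. Sinica} 6, 943--956.

\item Bourouihiya, A. (2019). On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity. arXiv:1910.12289.

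\item Chan, K. S. and Tong, H. (1986). On estimating thresholds in autoregressive models. \emph{J. Time Ser. Anal.} 7, 179--190.

\item Daubechies, I. and Lagarias, J. C. (1991). Two-scale difference equations I. Existence and global regularity of solutions. \emph{SIAM J. Math. Anal.} 22, 1388--1410.

\item Douc, R., Roueff, F. and Sim, T. (2021). Necessary and sufficient conditions for the identifiability of observation-driven models. \emph{J. Time Ser. Anal.} 42. arXiv:1904.02893.

\item Fink, A. M. (1974). \emph{Almost Periodic Differential Equations}. Lecture Notes in Math. 377. Springer, Berlin.

\item Fr\"ohlich, J., Spencer, T. and Wittwer, P. (1990). Localization for a class of one dimensional quasi-periodic Schr\"odinger operators. \emph{Comm. Math. Phys.} 132, 5--25.

\item Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electron. J. Stat.} 10, 271--307.

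\item Hwang, J. T. G. and Ding, A. A. (1997). Prediction intervals for artificial neural networks. \emph{J. Amer. Statist. Assoc.} 92, 748--757.

\item Leipnik, R. (1981). The lognormal distribution and strong non-uniqueness of the moment problem. \emph{Theory Probab. Appl.} 26, 850--852.

\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin, London.

\item McAleer, M. and Medeiros, M. C. (2008). A multiple regime smooth transition heterogeneous autoregressive model for long memory and asymmetries. \emph{J. Econometrics} 147, 104--119.

\item Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

\item Noh, J. and Lee, S. (2015). On the identifiability conditions in some nonlinear time series models. arXiv:1312.7375, revised version of February 2015.

\item Rodino, L. (1993). \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, Singapore.

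\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.

\item Ter\"asvirta, T. (1994). Specification, estimation, and evaluation of smooth transition autoregressive models. \emph{J. Amer. Statist. Assoc.} 89, 208--218.

\item Virolainen, S. (2024). Identification by non-Gaussianity in structural threshold and smooth transition vector autoregressive models. arXiv:2404.19707.

\item Vla\v{c}i\'c, V. and B\"olcskei, H. (2021). Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376. arXiv:2006.11727.

\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.

\end{list}

\end{document}
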